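# Tight Optimality Conditions for Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a sample covariance matrix on $n$ variables and a sparsity pattern, we ask whether the pattern is a global optimum of sparse principal component analysis. The test of d'Aspremont, Bach and El Ghaoui is only sufficient, and we show that in the spiked covariance model it needs order $n$ samples to certify patterns of growing size. We derive two tests which are valid for every matrix, and prove that on spiked data they are also necessary. For the penalized problem, the test costs one leading eigenvector plus $O(n^2)$ operations, and is necessary for most penalties in a natural range. For the problem with cardinality $k$, we find and certify the exact optimum from $m$ samples in time $n^{O(1+k^2\log n/m)}$, with high probability and at any fixed spike strength. This holds for every spike with at most $k$ nonzero coefficients, however small they are.

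## 1. Introduction

Principal component analysis (PCA) summarizes a data set by its directions of largest variance. These directions usually involve every variable, which makes them hard to read. Sparse PCA looks instead for a direction that uses few variables. For a sample covariance matrix $\Sigma$ of size $n$, it comes in a penalized form,
$$\max_{\|z\|\le 1}\ z^T\Sigma z-\rho\,\mathbf{Card}(z),\tag{1}$$
and a constrained form,
$$\max_{\|z\|=1,\ \mathbf{Card}(z)\le k}\ z^T\Sigma z.\tag{2}$$
Problem (2) is NP-hard (Magdon-Ismail, 2017). In practice a heuristic proposes a support, or *pattern*, and one would like to know whether it is optimal. The usual benchmark is the *spiked covariance model*, in which $\Sigma$ is the second moment matrix of $m$ independent samples from
$$\mathcal N(0,\mathbf I+\theta vv^T),\qquad \theta>0,\quad\|v\|=1,\quad \mathbf{Card}(v)\le k.\tag{3}$$

The main theorem of d'Aspremont, Bach and El Ghaoui (2008, Theorem 6) is a sufficient condition, testable in $O(n^3)$, for a pattern to be optimal in (1), and hence in (2) at its own cardinality. It comes from a semidefinite relaxation. Other relaxations and branch-and-bound methods were developed by Berk and Bertsimas (2019), Li and Xie (2020), Bertsimas et al. (2022) and Cifuentes and Li (2026). Beck and Vaisbourd (2016) give necessary conditions. The problem is polynomial when $\Sigma$ has fixed rank (Asteris et al., 2014; Del Pia, 2023).

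In model (3), about $k^2\log n$ samples suffice to recover the support of $v$ in polynomial time if its coefficients are large (Amini and Wainwright, 2009). Ding et al. (2019) and Holtzman et al. (2020) trade samples for time below that level. These methods estimate $v$, but do not certify a solution of (2). The certificates of d'Orsi et al. (2020) and Iakovidis and Pensia (2026) bound sparse eigenvalues only approximately. As far as we know, earlier guarantees of exact optimality in model (3) cover only the case where the optimum is the support of $v$. If $v$ has small coefficients, or if $k$ overestimates its cardinality, the optimum contains noise variables and has many nearly tied competitors.

We give two new sufficient conditions and prove a converse for each.

- **Penalized problem (Theorems 2 and 5).** The test needs one leading eigenvector and $O(n^2)$ further operations. Suppose $\Sigma$ is within $\theta\kappa$ of $\mathbf I+\theta vv^T$ in each entry, with arbitrary errors. Then the test is necessary and sufficient for all $\rho\in[C\theta\kappa,\theta/(20k)]$ outside a set of logarithmic measure $O(k\kappa)$.
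- **Constrained problem (Theorems 4 and 11).** This is our main result. In model (3), with high probability, the test accepts a pattern if and only if it is optimal. The optimum is found and certified in time $n^{O(t)}$, where
$$t=\max\Big\{1,\ \frac{1+\theta}{\theta^2}\cdot\frac{k^2\log n}{m}\Big\}.\tag{4}$$
Nothing is assumed on the coefficients of $v$.

For fixed $\theta$, exact sparse PCA is thus polynomial once $m$ is of order $k^2\log n$, whereas the 2008 test needs $m$ of order $n$ (Proposition 12). Up to the constant in the exponent, our running time is the one Ding et al. (2019) obtain for recovering a spike whose nonzero coefficients have comparable sizes.

Several ingredients are borrowed. Enumerating a core of nearly tied variables goes back to Balas and Zemel (1980) for the knapsack problem. That randomness makes near ties rare is the idea of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Proposition 8 is a joint version for many variables and an eigenvalue objective, proved by a volume argument in the spirit of the Alexandrov–Bakelman–Pucci estimate. Koiran and Zouzias (2014) bound large submatrices through all small ones. Our search starts from seeds, as in Ding et al. (2019), and continues with a variant of the truncated power method (Yuan and Zhang, 2013).

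Section 2 rewrites the problem around a candidate pattern. Section 3 derives the two tests, and Section 4 turns the second into an exact algorithm. Section 5 proves the converses. Section 6 compares the results with semidefinite relaxations.

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf I$ for the identity and $\triangle$ for the symmetric difference. The vector $y_J$ is $y$ with the entries outside $J$ set to zero, and $N_{UV}$ is the submatrix of $N$ with rows $U$ and columns $V$. For numbers $x_i$ we write $x(D)=\sum_{i\in D}x_i$. The letter $C$ denotes absolute constants which may change from line to line. Complexities count operations on real numbers, and eigenvalue problems are treated as exactly solvable in polynomial time.

## 2. Sparse PCA

Fix a shift $\alpha\ge0$, and let $M=\Sigma-\alpha\mathbf I$ and $\lambda(J)=\lambda_{\max}(M_{JJ})$. A pattern of cardinality $k$ is optimal for (2) when it maximizes $\lambda$ among such patterns. When the maximum of $\lambda(J)-\rho|J|$ over nonempty $J$ is positive, its maximizers are the optimal patterns for (1). Our tests are valid for any $\alpha$. In model (3) we take $\alpha=1$.

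Let $I$ be a pattern with $\beta=\lambda(I)>0$, and let $z$ be a unit leading eigenvector of $M_{II}$, padded with zeros. Define the *scores* and the *residual* by
$$y=Mz/\beta,\qquad N=M/\beta-yy^T.$$
Then $y_I=z$ and $Nz=0$. Given a threshold $\tau>0$, the *margin* of variable $i$ is
$$x_i=|y_i^2/\tau^2-1|.$$
For every pattern $J$,
$$1+\tau^2(|J|-|I|)-\|y_J\|^2=\sum_{i\in I\setminus J}(y_i^2-\tau^2)+\sum_{i\in J\setminus I}(\tau^2-y_i^2).\tag{5}$$
The margins therefore measure what is lost by moving from $I$ to $J$. The next lemma bounds what the residual can give back.

**Lemma 1.** *Let $J$ be nonempty, $D=I\triangle J$ and $g=y_J-z$, so that $g$ is supported on $D$ and $|g_i|=|y_i|$ there.*

*(a) If $y_J\ne0$, then $\lambda(J)/\beta\ge\|y_J\|^2+g^TNg/\|y_J\|^2$.*

*(b) If $\lambda(J)/\beta>\mu>0$ and $\|N_{JJ}\|\le\mu/2$, then*
$$\mu-\|y_J\|^2<\frac{g^TNg}{\mu}+\frac{2\|(Ng)_J\|^2}{\mu^2}.$$

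**Proof.** Since $Nz=0$, we have $Ny_J=Ng$ and $y_J^TNy_J=g^TNg$. Part (a) is the Rayleigh quotient at $y_J$. For (b), let $H=\mu\mathbf I-N_{JJ}\succeq(\mu/2)\mathbf I$. The matrix $H-y_Jy_J^T$ is not positive semidefinite, so $y_J^TH^{-1}y_J>1$. Now substitute $\mu H^{-1}=\mathbf I+N_{JJ}/\mu+N_{JJ}H^{-1}N_{JJ}/\mu$. ∎

## 3. Optimality Conditions

The results of this section hold for every covariance matrix.

### 3.1 Penalized problem

Given $\rho>0$, set
$$\tau^2=\rho/\beta,\qquad p_i=\max\{\tau,|y_i|\},\qquad\chi=\max_{i,j}\frac{|N_{ij}|}{p_ip_j},$$
and sort the margins as $x_{(1)}\le\dots\le x_{(n)}$. The test allows small margins, provided there are few of them.

**Theorem 2.** *Suppose that $\rho|I|\le\beta/2$, that $\chi\le1/8$, and that*
$$\max_{i\notin I}|y_i|\le\tau\le\min_{i\in I}|y_i|,\qquad x_{(j)}\ge16\chi\min\{1,2\tau^2j\}\quad(j=1,\dots,n).\tag{6}$$
*Then $I$ is globally optimal for (1).*

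**Proof.** The value $\beta-\rho|I|$ is positive. Suppose that a nonempty $J$ does strictly better. Then $\lambda(J)/\beta>\mu$, where
$$\mu=1+\tau^2(|J|-|I|)\ge\tfrac12+\tau^2|J|.$$
Let $D=I\triangle J$, $d=|D|$ and $q=\|p_D\|^2$. By (5) and (6), $\mu-\|y_J\|^2=\tau^2x(D)$. Hence $\|p_J\|^2\le\tau^2|J|+\|y_J\|^2\le2\mu$, and $\|N_{JJ}\|\le2\chi\mu\le\mu/2$. We also have $|g^TNg|\le\chi q^2$ and $\|(Ng)_J\|^2\le2\mu\chi^2q^2$. Lemma 1(b) gives
$$\tau^2x(D)<2\chi q^2/\mu.$$
Now $q\le1+\tau^2|J|\le2\mu$ and $q\le\tau^2(d+x(D))$. So $x(D)<4\chi(d+x(D))$, which implies $x(D)<8\chi d\le d$. It follows that $q\le2\tau^2d$, and since $\mu\ge1/2$ we also get $x(D)<16\chi\tau^2d^2$. Thus
$$x(D)<8\chi d\min\{1,2\tau^2d\}.$$
But (6) gives $x_{(j)}\ge16\chi(j/d)\min\{1,2\tau^2d\}$ for $j\le d$. Summing over $j$ yields a contradiction. ∎

### 3.2 Constrained problem

Now let $|I|=k<n$ and $\tau=\max_{i\notin I}|y_i|$, which we assume positive. The test has a *level* $r\in\{1,\dots,k\}$. Set
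$$h=r/k,\qquad W(D)=x(D)+h|D|,\qquad\nu(D)=\max\{\|N_{DD}\|,\|N_{ID}\|^2\}.$$
We will bound $\nu$ on all sets of size at most $3k$ by computing it on a short list.

For each $\ell=1,\dots,\lceil1/h\rceil$, fix an arbitrary coloring of the variables with $\ell$ colors. Let $d_\ell$ be the largest cardinality of a set $D$ with $|D|\le3k$ and $x(D)\le\ell h|D|$. Call $R$ *$\ell$-light* if $|R|\le3k$, if $R$ uses at most two colors of the $\ell$-th coloring, and if
$$x(R)+\ell h|R|\le4hd_\ell.$$
A *test set* is the union of a light set (for some $\ell$) and at most $2r$ arbitrary variables. Subsets of light sets are light, and subsets of test sets are test sets. Define
$$\delta=\max\{\nu(T)/h:\ T\text{ a test set}\}.$$

**Lemma 3.** *If $|D|\le3k$, then $\nu(D)\le4\delta$ and $\nu(D)\|y_D\|^2\le8\delta\tau^2W(D)$.*

**Proof.** Suppose $D$ is cut into $q$ pieces, the union of any one or two of which is a test set. Each block of $N_{DD}$ has norm at most $\delta h$, and $\|N_{ID}\|^2$ is subadditive over pieces. Hence $\nu(D)\le q\delta h$. Pieces of size at most $r$ give $q\le4/h$, which proves the first claim.

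Let $D$ be nonempty and $\bar x=x(D)/|D|$, so that $\|y_D\|^2\le\tau^2|D|(1+\bar x)$. If $\bar x>1$, the second claim follows from the first. Otherwise let $\ell=\max\{1,\lceil\bar x/h\rceil\}$ and give variable $i$ the weight $x_i+\ell h$. Then $|D|\le d_\ell$, and $D$ has total weight at most $2\ell hd_\ell$.

Go through each color class of $D$, closing the current piece as soon as its weight exceeds $2hd_\ell$. This produces at most $\ell$ closed pieces and $\ell$ remainders. The union of two pieces becomes $\ell$-light once their last elements are removed, so it is a test set. Therefore $\nu(D)\le2\ell\delta h\le2\delta(\bar x+h)$, and the second claim follows from $1+\bar x\le2$. ∎

**Theorem 4.** *Suppose that*
$$\min_{i\in I}y_i^2\ge(1-h/4)\tau^2\qquad\text{and}\qquad\delta\le1/100.\tag{7}$$
*Then $I$ is globally optimal for (2) if and only if*
$$\lambda(I\triangle R)\le\beta\quad\text{for every 1-light }R\text{ with }|I\triangle R|=k.\tag{8}$$

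**Proof.** Necessity is clear. Let $|J|=k$ and $D=I\triangle J$. Only the $|D|/2$ terms of (5) indexed by $I\setminus J$ can be negative, and each of them is at least $\tau^2(x_i-h/2)$. So
$$\tau^2\big(x(D)-h|D|/4\big)\le1-\|y_J\|^2\le\tau^2x(D).\tag{9}$$
Suppose $\lambda(J)>\beta$. Lemma 3 gives $\|N_{JJ}\|\le1/25$ and $\nu(D)\le1/25$. Apply Lemma 1(b) with $\mu=1$ and use $\|N_{JD}\|^2\le\|N_{ID}\|^2+\|N_{DD}\|^2$ to get
$$1-\|y_J\|^2\le4\nu(D)\|y_D\|^2\le0.32\,\tau^2W(D).$$
With (9), this reads $0.68\,x(D)\le0.57\,h|D|$. Hence $|D|\le d_1$ and $W(D)\le2hd_1$. So $D$ is 1-light and violates (8). ∎

We say that $I$ *passes at level $r$* if $\beta>0$, $\tau>0$, and (7) and (8) hold.

### 3.3 Computational complexity

Once $z$ is known, Theorem 2 is checked in $O(n^2)$ operations. In Theorem 4, the $d_\ell$ are found by sorting the margins. Since subsets of light sets are light, depth-first search lists them at polynomial cost per set. The test therefore costs $n^{2r+O(1)}$ times the number of light sets.

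## 4. Exact Solutions

Let $J$ be a pattern of cardinality $k$, and let $w$ be a leading eigenvector of $M_{JJ}$ padded with zeros. The *ranking of $J$* lists all patterns $J'$ of cardinality $k$ by decreasing $\|(Mw)_{J'}\|^2$. This criterion is additive, so the ranking can be generated at polynomial cost per pattern (Lawler, 1972). Below, $C_*$ is the absolute constant of Lemma 9.

---

**Exact Search Algorithm.**

- **Input:** $\Sigma$ and $k$. Set $M=\Sigma-\mathbf I$.
- **Algorithm:** For $r=1,\dots,k$:
  1. For each seed $u\in\mathbf Z^n$ with $\|u\|^2\le4r$, let $J$ index the $k$ entries of $Mu$ of largest magnitude. Replace $J$ by the first pattern in its ranking, $n^2$ times. Record the first $n^{C_*r}$ patterns in the ranking of the final $J$.
  2. Let $I$ be a recorded pattern with the largest $\lambda(I)$.
  3. Draw all colors independently and uniformly. Stop if $I$ has at most $n^{C_*r}$ light sets and passes at level $r$.

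  If no level stops, find an optimal $I$ by enumeration.
- **Output:** the pattern $I$.

---

By Theorem 4, the output is optimal for every input and every draw of the colors. There are at most $(2n+1)^{4r}$ seeds, so level $r$ costs $n^{O(r)}$.

## 5. Necessity of the Conditions

### 5.1 Penalized problem

If an optimal pattern fails (6), many variables are about to enter or leave it as $\rho$ varies. This can only happen for few values of $\rho$, because the optimal cardinality is monotone.

**Theorem 5.** *There are absolute constants $C_0,C$ with the following property. Let $\Sigma=\alpha\mathbf I+\theta(vv^T+F)$, where $\theta,\kappa>0$, $\|v\|=1$, $\mathbf{Card}(v)\le k$ and $|F_{ij}|\le\kappa$ for all $i,j$. There is a set $\mathcal B$ with*
$$\int_{\mathcal B}\frac{d\rho}{\rho}\le Ck\kappa$$
*such that, for every $\rho\in[C_0\theta\kappa,\theta/(20k)]\setminus\mathcal B$, a pattern is optimal for (1) if and only if it satisfies the conditions of Theorem 2.*

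**Proof.** Rescale so that $\theta=1$. Take $C_0\ge100$ and assume that the interval is nonempty.

*The first two conditions.* Let $I$ maximize $\lambda(J)-\rho|J|$ for some $\rho$ in the larger interval $\Lambda=[C_0\kappa/2,1/(10k)]$. Comparison with the support of $v$ gives
$$1+\kappa|I|-\rho|I|\ge\beta-\rho|I|\ge1-(\kappa+\rho)k.$$
Hence $|I|\le2k$, $0.8\le\beta\le2$ and $\rho|I|\le\beta/2$. In particular $|I|\le\tau^{-2}$, and the maximizers are the optimal patterns of (1).

Let $a=v^Tz$ and $f=Fz$. Then $a^2=\beta-z^TFz\ge1/2$ and $v=(\beta y-f)/a$, so
$$\beta N=F+a^{-2}\big(\beta(z^TFz)\,yy^T-\beta(yf^T+fy^T)+ff^T\big).$$
Each of $|F_{ij}|/(p_ip_j)$, $|f_i|/p_i$ and $|z^TFz|$ is at most $\kappa/\tau^2\le4/C_0$. Thus $\chi\le\bar\chi:=C_1\kappa/\tau^2$, with $C_1$ independent of $C_0$. We choose $C_0$ so that $\bar\chi\le1/400$.

*A close competitor.* Suppose that $\rho\in[C_0\kappa,1/(20k)]$ and that $I$ fails (6). Then, for some $j\le\lceil1/(2\tau^2)\rceil$, there are $j$ variables each of which lies on the wrong side of $\tau$ or has margin at most $32\bar\chi\tau^2j$. Choose a set $D$ of $d=\lceil j/2\rceil$ of them, all inside $I$ or all outside. Let $J=I\triangle D$ and $u=\bar\chi\tau^2d=C_1\kappa d$. Since $\tau^2\le1/16$, we have $\tau^2d\le1/3$ and $u\le1/400$.

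If $D\subset I$, then $y_i^2\le\tau^2(1+64u)\le2\tau^2$ on $D$. So $\|y_J\|^2\ge1/3$ and $|g^TNg|\le4u\tau^2d$. Lemma 1(a) gives
$$\lambda(J)/\beta\ge1-\tau^2d(1+76u).$$
If $D\cap I=\emptyset$, then $y_i^2\ge\tau^2(1-64u)\ge\tau^2/2$ on $D$. With $Y=\|y_D\|^2$, Lemma 1(a) gives
$$\lambda(J)/\beta\ge1+Y-\frac{4\bar\chi Y^2}{1+Y}\ge1+\tau^2d(1-68u),$$
because the middle expression increases with $Y$. In both cases the penalized value of $J$ is within $76u\rho d$ of the optimum.

*Covering.* Let $\rho'=\rho(1+152u)$ in the first case and $\rho'=\rho(1-152u)$ in the second, so that $\rho'\in\Lambda$. Let $I'$ be optimal at $\rho'$. Comparing $I'$ with $J$ at $\rho'$ and with $I$ at $\rho$ gives $(\rho'-\rho)(|I'|-|J|)\le76u\rho d$. Therefore $|I'|$ and $|I|$ differ by at least $d/2$.

Every exceptional $\rho$ thus lies in a closed subinterval of $\Lambda$, of logarithmic length at most $C\kappa d$, across which the optimal cardinality drops by at least $d/2$. On $\Lambda$ that cardinality is nonincreasing and at most $2k$. Any disjoint family of these intervals therefore has total logarithmic length at most $Ck\kappa$. Vitali's covering lemma, applied on the logarithmic scale, completes the proof. ∎

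In model (3) with $m\ge\log n$, Bernstein's inequality shows that the hypothesis holds with probability at least $1-1/n$ for
$$\kappa=C(1+1/\theta)\sqrt{(\log n)/m}.\tag{10}$$
For fixed $\theta$ and $m/(k^2\log n)\to\infty$, the measure of $\mathcal B$ tends to zero, while the logarithmic length of the interval tends to infinity.

### 5.2 The spiked covariance model

We turn to problem (2) in model (3). Let $L=\log n$, assume $m\ge64L$, and let $S$ be the support of $v$. Fix a large absolute constant $K$. From here on, the constants $C$ do not depend on $K$. With $t$ as in (4), we work at level
$$r=\lceil Kt\rceil,\qquad\text{and assume } r\le k.$$
Then $\eta=t/k$ satisfies $1/k\le\eta\le h/K\le1/K$.

Write $\Sigma=A^TA$, where $A$ is the data matrix divided by $\sqrt m$. Let $P=\mathbf I-vv^T$ and $1+\hat\theta=\|Av\|^2$. The chi-square tail bound gives
$$\mathbf P(\hat\theta<\theta/2)\le\exp\Big(-\frac{m\theta^2}{16(1+\theta)^2}\Big)\le\frac1n,$$
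using $m\ge64L$ if $\theta\ge1$, and $Kt\le k$ otherwise. We condition on a value $\hat\theta\ge\theta/2$.

The matrix $AP$ is independent of $Av$. After a rotation of the rows, the first row of $A$ is $\sqrt{1+\hat\theta}\,v^T+\gamma^TP/\sqrt m$ and the others form $GP/\sqrt m$. Here $\gamma\in\mathbf R^n$ and $G\in\mathbf R^{(m-1)\times n}$ have independent standard Gaussian entries. Scores, residuals and rankings are unchanged when $M$ is rescaled, so we take
$$M=(\Sigma-\mathbf I)/\hat\theta=vv^T+v\zeta^T+\zeta v^T+c\,\zeta\zeta^T+E,\tag{11}$$
where $c=\hat\theta/(1+\hat\theta)$ and
$$\sigma^2=\frac{1+\hat\theta}{m\hat\theta^2},\qquad\xi=v+\sigma\gamma,\qquad\zeta=P\xi,\qquad E=\frac1{\hat\theta}P\Big(\frac{G^TG}m-\mathbf I\Big)P.$$
The coordinates of $\xi$ are independent of each other and of $E$. With $\epsilon=\sigma\sqrt L$, we have $k\epsilon^2\le4\eta$ and $\epsilon\le2\eta$.

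With probability at least $1-2e^{-a^2/2}$, the singular values of an $m'\times j$ standard Gaussian matrix lie within $\sqrt j+a$ of $\sqrt{m'}$ (Vershynin, 2012, Corollary 5.35). Apply this to $G$ on the subspace $P\mathbf R^U$, and use $1/(\sqrt m\hat\theta)\le\sigma$ and $1/(m\hat\theta)\le\sigma^2$. For a fixed nonempty set $U$, we obtain
$$\mathbf P\big(\|E_{UU}\|>C\sigma\sqrt Q\big)\le2e^{-Q}\qquad\text{whenever }|U|\le Q\le\sigma^{-2}.\tag{12}$$
Since $\sigma^{-2}\ge KkL/4$, the upper limit holds for all the values $Q\le CkL$ used below.

We also need a deterministic proxy $\tau_0$ for the threshold. Let $\pi_i=\mathbf P(|\xi_i|\ge\tau_0)$. Take $\tau_0=0$ if $n\le4k+16L$, and otherwise choose $\tau_0$ so that $\sum_i\pi_i=4k+16L$. Then $\tau_0\le3\epsilon$, since $\sum_i\mathbf P(|\xi_i|\ge3\epsilon)\le k+1$. Set
$$b_i=\max\{0,\tau_0-|\xi_i|\}/\epsilon\in[0,3].$$
Let $z^0$ be a unit leading eigenvector of $M_{SS}$, padded with zeros. Let $\mathcal G$ be the event on which the following hold.

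- **(G1)** $\|\xi-v\|_\infty\le3\epsilon$ and $|v^T\xi-1|\le3\epsilon$. Also $\|E_{UU}\|\le C\epsilon$ whenever $|U|\le2$.
- **(G2)** $\|E_{U\cup S,U\cup S}\|\le C\sigma\sqrt{k+L+L\,b(U)}$ whenever $|U|\le7k$.
- **(G3)** $|(Mz^0)_j|\le3\epsilon\sqrt{\lambda(S)}$ for all $j\notin S$.
- **(G4)** Either $\tau_0=0$, or $|\xi_i|\ge\tau_0$ for at least $2k$ indices.
- **(G5)** The optimal pattern of cardinality $k$ is unique, and its threshold $\tau$ is positive.

In the rest of this section, $I$ is this optimal pattern. The quantities $\beta,z,y,N,\tau,x$ refer to it, with the sign convention $v^Tz\ge0$. The next two lemmas are proved in Appendix A.

**Lemma 6.** *We have $\mathbf P(\mathcal G)\ge1-C/n$. Moreover, whenever $|\xi_i-v_i|\le3\epsilon$, the density $\varphi_i$ of $\xi_i$ satisfies*
$$\varphi_i(\xi_i)\le e^5(L/\epsilon)\,\pi_i\,e^{5Lb_i}.\tag{13}$$

**Lemma 7.** *On $\mathcal G$, the following hold.*

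1. *$\|\zeta_U\|+\|E_{UU}\|+\|(M-vv^T)_{UU}\|\le C\sqrt\eta$ whenever $|U|\le7k$.*
2. *The vector $z$ is unique, $\|z-v\|\le C\sqrt\eta$ and $1\le\beta\le1+C\eta$.*
3. *$\|(y-v-\zeta)_U\|+\|(N-E)_{UU}\|\le C\eta$ whenever $|U|\le6k$. In particular $\|N_{UU}\|\le C\sqrt\eta$.*
4. *$\min_{i\in I}y_i^2\ge(1-C\eta)\tau^2$ and $\tau\le C\epsilon$.*
5. *$b(R)\le C(t+x(R)+|R|/L)$ whenever $|R|\le3k$.*

### 5.3 Near ties

The margins depend on all the data through the optimal pattern. The key step is to show that, even given $E$, they are no more likely to be jointly small than independent variables would be, up to controlled factors.

**Proposition 8.** *Let $1\le d\le3k$ and $\eta d\le B\le30k$. There are numbers $q(R,B)$, which do not depend on $E$, such that*
$$\mathbf P\big(\mathcal G,\ x(R)\le B\mid E\big)\le q(R,B)\quad\text{for }|R|=d,\qquad\sum_{|R|=d}q(R,B)\le e^{CL(t+B)}\Big(\frac{CLBk}{d^2}\Big)^d.$$

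**Proof.** Let $s=B/d\ge\eta$. Fix $R$, the matrix $E$ and the coordinates of $\xi$ outside $R$. Let $\Omega\subset\mathbf R^R$ be the set of values of $\xi_R$ for which $\mathcal G$ holds and $x(R)\le B$. We bound the volume of $\Omega$, then the density on it.

*Cells.* On $\Omega$ we have $\big||y_i|-\tau\big|\le\tau x_i\le C\epsilon x_i$. The integers $j_i=\lfloor|y_i|/(\epsilon s)\rfloor$ and $j_0=\lfloor\tau/(\epsilon s)\rfloor$ therefore satisfy $j_0\le Ck$ and $\sum_{i\in R}|j_i-j_0|\le Cd$. Split $\Omega$ according to these integers, the signs of $y_R$, and the set $R_1=R\cap I$. This gives at most $kC^d$ cells. Within a cell, $y_R$ stays in a cube of side $\epsilon s$. Also $\|y_R\|^2\le\tau^2d(1+s)$, so
$$\|y_R\|\le C\sqrt\eta,\qquad\eta\|y_R\|\le C\epsilon s\sqrt d.\tag{14}$$

Fix a cell and let $R_0=R\setminus R_1$. For $a=0,1$, let $V_a$ be the space of vectors supported on $R_a$ and orthogonal to $v$. Let $V_2$ be the orthogonal complement of $V_0\oplus V_1$ in $\mathbf R^R$, so that $\dim V_2\le2$. Consider two points $\xi,\xi'$ of the cell with
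$$\xi'-\xi=\omega=\omega_0+\omega_1,\qquad\omega_a\in V_a.$$
Primes denote quantities attached to $\xi'$. By (11),
$$M'-M=u\omega^T+\omega u^T,\qquad u=v+c(\zeta+\zeta')/2.$$
Since $\zeta$ and $\zeta'$ are orthogonal to $v$, Lemma 7 gives $\|u_R\|\le2$, $|u^Tz-1|\le C\eta$ and $|\beta'-\beta|\le C\eta$.

*Variables in the pattern.* The vector $w=z+\omega_1/4$ is supported on $I$, and $\beta'$ is the optimal value for $M'$. Hence $w^T(\beta'\mathbf I-M')w\ge0$. Using $\omega_1^TMz=\beta\,\omega_1^Tz$, this expands to
$$\begin{aligned}0\le{}&\beta'-\beta-2(u^Tz)\,\omega_1^Tz+\tfrac1{16}\,\omega_1^T(\beta'\mathbf I-M')\omega_1\\&+\tfrac12\big[(\beta'-\beta-u^T\omega_1)\,\omega_1^Tz-(u^Tz)\|\omega_1\|^2\big].\end{aligned}$$
Here $\omega_1^T(\beta'\mathbf I-M')\omega_1\le2\|\omega_1\|^2$ by Lemma 7, and $|\omega_1^Tz|\le\|\omega_1\|\|y_R\|$. With (14) we obtain
$$\tfrac14\|\omega_1\|^2\le\beta'-\beta-2\omega_1^Tz+C\epsilon s\sqrt d\,\|\omega_1\|.$$
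Add the same inequality with $\xi$ and $\xi'$ exchanged. The optimal values cancel, leaving
$$\tfrac12\|\omega_1\|^2\le2\omega_1^T(z'-z)+C\epsilon s\sqrt d\,\|\omega_1\|.$$
On $R_1$ we have $z'-z=y'-y$, which has norm at most $\epsilon s\sqrt d$ there. So $\|\omega_1\|\le C\epsilon s\sqrt d$.

*Variables outside the pattern.* Suppose in addition that $\omega_1=0$. Then $M$ and $M'$ agree outside the rows and columns in $R_0$, and both optimal patterns avoid $R_0$. By uniqueness, $I'=I$, $\beta'=\beta$ and $z'=z$. Hence $\beta(y'-y)=(u^Tz)\,\omega_0$, and $\|\omega_0\|\le C\epsilon s\sqrt d$.

*Volume.* By (G1), the $V_2$ component of a point of the cell ranges over a set of diameter at most $6\epsilon\sqrt d$. Given this component, the $V_1$ component ranges over a set of diameter at most $C\epsilon s\sqrt d$. Given both, so does the $V_0$ component. A ball of radius $a\sqrt d$ in dimension $j\le d$ has volume at most $C^da^j$. By Fubini's theorem and $s\ge1/k$, the cell has volume at most $k^2(C\epsilon s)^d$. So $\Omega$ has volume at most $k^3(C\epsilon s)^d$.

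*Density.* By (13) and Lemma 7(5), the density of $\xi_R$ on $\Omega$ is at most $e^{CL(t+B)}\prod_{i\in R}(CL\pi_i/\epsilon)$. As $k^3\le e^{3Lt}$, we may take
$$q(R,B)=e^{CL(t+B)}\prod_{i\in R}(CLs\,\pi_i).$$
Finally,
$$\sum_{|R|=d}\ \prod_{i\in R}\pi_i\le\frac{(4k+16L)^d}{d!}\le\Big(\frac{4ek}d\Big)^de^{12L}.\qquad∎$$

**Lemma 9.** *Draw the colors independently and uniformly. There is an absolute constant $C_*$ such that, with probability at least $1-C/n$, the event $\mathcal G$ holds and:*

*(a) there are at most $n^{C_*r}$ light sets, and at most $n^{C_*r}$ sets $R$ with $|R|\le3k$ and $W(R)\le10hd_1$;*

*(b) $\delta\le C/\sqrt K$.*

**Proof.** We first bound $d_\ell$. Let $C_2$ be a large constant and $C_2\ell rL<d\le3k$. Apply Proposition 8 with $B=\ell hd\le6k$. Then $L(t+B)\le4d/C_2$ and $LBk/d^2\le1/C_2$. The probability that $\mathcal G$ holds and some set of size $d$ has $x(D)\le\ell hd$ is therefore at most
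$$\big(Ce^{4C/C_2}/C_2\big)^d\le e^{-d}\le n^{-3}.$$
Summing over $\ell$ and $d$, we may assume that $d_\ell\le C_2\ell rL$ for all $\ell$.

Let $B_\ell=10h\min\{3k,C_2\ell rL\}\le30r$. Call a nonempty set $R$ *admissible* if $|R|\le3k$ and, for some $\ell$, it uses at most two colors of the $\ell$-th coloring and satisfies $x(R)+\ell h|R|\le B_\ell$. Every nonempty set counted in (a) is admissible. The size $d$ of an admissible set satisfies $\eta d\le B_\ell$ and $d\le10C_2rL$.

A given set of size $d$ uses at most two colors with probability at most $\ell^2(2/\ell)^d$, independently of the data. Given $E$, the expected number of admissible sets on $\mathcal G$ is thus at most
$$\sum_{\ell,d}\ell^2\Big(\frac2\ell\Big)^d\sum_{|R|=d}q(R,B_\ell)\le\sum_{\ell,d}\ell^2e^{CLr}\Big(\frac{Cr^2L^2}{d^2}\Big)^d\le n^{C_3r}.\tag{15}$$
The sums run over the sizes just described, and we used $(a/d^2)^d\le e^{\sqrt a}$. Markov's inequality gives (a).

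The numbers $q(R,B_\ell)$ do not depend on $E$, so we may multiply each term of (15) by the bound (12). Take $Q=C_4rL$ with $C_4$ large. Consider the sets $T=R\cup R'$ with $R$ admissible or empty and $|R'|\le2r$. The probability that $\mathcal G$ holds and one of them has $\|E_{TT}\|>C\sigma\sqrt Q$ is at most
$$(1+n^{C_3r})(n+1)^{2r}\,2e^{-Q}\le1/n.$$
Outside this event, Lemma 7(3) applied to $I\cup T$ shows that every test set satisfies
$$\nu(T)\le\|E_{TT}\|+C\eta\le C\epsilon\sqrt r+C\eta\le C\sqrt{\eta h}\le Ch/\sqrt K.\qquad∎$$

### 5.4 Finding the optimal pattern

**Lemma 10.** *On the event of Lemma 9, step 1 of the algorithm at level $r$ records $I$.*

**Proof.** By Lemma 7(4), inequality (9) holds and $k\tau^2\le C\eta$. Call a pattern $J$ of cardinality $k$ *close* if $\tau^2W(I\triangle J)\le1/4$.

*One seed gives a close pattern.* Let $R$ index the $r$ entries of $v$ of largest magnitude, so that $\|v_R\|^2\ge h$. Round the entries of $2\sqrt r\,v_R/\|v_R\|$ toward zero to get a seed $u$. Then
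$$v^Tu\ge2\sqrt r\|v_R\|-\|v_R\|_1\ge\sqrt{rh}.$$
By Lemma 7(1), the vector $Mu/(v^Tu)-v$ has norm at most $C\sqrt{\eta/h}\le C/\sqrt K$ on any $k$ coordinates. The initial pattern $J$ therefore has $\|v_J\|\ge1-C/\sqrt K$. By Lemma 7(3), the same bound holds for $\|y_J\|$. Then (9) gives $\tau^2W(I\triangle J)\le C/\sqrt K$, so $J$ is close.

*Contraction.* Let $J$ be close, with leading eigenvector $w$. Let $J'$ have cardinality $k$ and satisfy $\|(Mw)_{J'}\|\ge\|(Mw)_I\|$. With $D=I\triangle J$ and $D'=I\triangle J'$, we claim that
$$W(D')\le\tfrac12W(D)+\tfrac52hd_1.\tag{16}$$
By (9), $\|y_J\|^2\ge3/4$, so $\mu=\lambda(J)/\beta\ge1/2>\|N_{JJ}\|$. Since $\mu w=(y^Tw)y_J+(Nw)_J$, we have $y^Tw\ne0$, and we scale $w$ so that $y^Tw=1$. Let $f=Nw$ and $g=y_J-z$. Then
$$Mw/\beta=y+f,\qquad\mu f=Ng+Nf_J.$$
Restricting the second identity to $J$ gives $\|f_J\|\le C\sqrt\eta\|g\|$. Restricting it to $U=D\cup D'$, which has at most $3k$ elements, gives $\|f_U\|\le(2\nu(U)+C\eta)\|y_U\|$. The assumption on $J'$ now yields
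$$1-\|y_{J'}\|^2\le2\|y_U\|\|f_U\|+\|f_U\|^2\le C(\nu(U)+\eta)\|y_U\|^2\le\tfrac18\tau^2W(U).$$
The last step uses Lemma 3, Lemma 9(b) and $\eta\|y_U\|^2\le\tau^2W(U)/K$.

On the other hand, $h|D'|\le x(D')+hd_1$ by the definition of $d_1$. So (9) gives
$$1-\|y_{J'}\|^2\ge\tau^2\big(\tfrac38W(D')-\tfrac58hd_1\big).$$
Together with $W(U)\le W(D)+W(D')$, these two bounds prove (16).

*Iteration.* Since $\tau^2hd_1\le C\eta$, (16) shows that all iterates are close. While $W(D)>10hd_1$, each step multiplies $W(D)$ by at most $3/4$. Once $W(D)\le10hd_1$, this remains true. The largest term $x_i+h$ in $W(D)$ is at least $W(D)/(2k)$, so during the first phase it strictly decreases every $O(\log k)$ steps. It takes at most $n$ values, so the first phase ends within $n^2$ steps.

By (16), every pattern $J'$ that appears no later than $I$ in the final ranking has $W(I\triangle J')\le10hd_1$. By Lemma 9(a), there are at most $n^{C_*r}$ of them. ∎

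These lemmas combine into the main result.

**Theorem 11.** *There are absolute constants $K,C$ with the following property. Let $1\le k<n$, let $\Sigma$ follow model (3) with $m\ge64\log n$, and let $t$ be as in (4).*

*(a) Suppose $r=\lceil Kt\rceil\le k$. With probability at least $1-C/n$ over the data and the colors, a pattern of cardinality $k$ is globally optimal for (2) if and only if it has at most $n^{C_*r}$ light sets and passes at level $r$. This condition can be checked in $n^{O(t)}$ operations.*

*(b) For any value of $t$, the Exact Search Algorithm returns a globally optimal pattern, and with probability at least $1-C/n$ it does so in $n^{O(t)}$ operations. It does not need to know $\theta$, $v$ or $m$.*

**Proof.** (a) A pattern that passes is optimal by Theorem 4. Conversely, on the event of Lemma 9 the optimal pattern is unique and has at most $n^{C_*r}$ light sets. For $K$ large, it satisfies (7) by Lemmas 7(4) and 9(b). It satisfies (8) because it is optimal. The cost follows from Section 3.3, as the listing of light sets can be stopped once their number exceeds $n^{C_*r}$.

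(b) If $\lceil Kt\rceil\le k$, then by Lemma 10 and part (a) the algorithm stops by level $\lceil Kt\rceil$ with the stated probability. Otherwise $k=O(t)$, and the whole algorithm costs $n^{O(k)}=n^{O(t)}$. ∎

## 6. Comparison with Convex Relaxations

Let $a_1,\dots,a_n$ be the columns of a square root of the covariance matrix, and let $\bar\lambda$ be the largest eigenvalue of its submatrix on $I$. When the test of d'Aspremont, Bach and El Ghaoui (2008) accepts $I$, it produces $\rho\ge0$ and matrices $Y_i$ with
$$Y_i\succeq0,\qquad Y_i\succeq a_ia_i^T-\rho\mathbf I,\qquad\lambda_{\max}\Big(\sum_iY_i\Big)\le\bar\lambda-\rho|I|.\tag{17}$$
With few samples no such matrices exist, even after a multiple of the identity is added to $\Sigma$. The argument adapts a lower bound on the relaxation noted by d'Aspremont, Bach and El Ghaoui (2014).

**Proposition 12.** *Let $\Sigma\succeq0$ have rank at most $m<n$, and let $|I|\ge2$. If (17) holds for the matrix $\Sigma+c\mathbf I$ with some $c\ge0$, then*
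$$\mathbf{Tr}\,\Sigma\le\lambda_{\max}(\Sigma_{II})\Big(m+\frac n{|I|-1}\Big).$$

**Proof.** Here $\bar\lambda=\lambda_{\max}(\Sigma_{II})+c$. Let $\Pi$ project on $m$ leading eigenvectors of $\sum_ia_ia_i^T$. Then $\sum_i\|\Pi a_i\|^2=\mathbf{Tr}\,\Sigma+mc$, and
$$\mathbf{Tr}(\Pi Y_i)\ge\lambda_{\max}(\Pi Y_i\Pi)\ge\|\Pi a_i\|^2-\rho.$$
Summing over $i$ gives $\mathbf{Tr}\,\Sigma\le m\lambda_{\max}(\Sigma_{II})+n\rho$. Moreover $\bar\lambda-\rho|I|\ge\lambda_{\max}(Y_1)\ge c-\rho$, so $\rho\le\lambda_{\max}(\Sigma_{II})/(|I|-1)$. ∎

Consider model (3) with
$$Ck^2\log n\le m<\frac{n}{8(1+\theta)}.$$
By (10), with high probability $\mathbf{Tr}\,\Sigma\ge n/2$, and $\lambda_{\max}(\Sigma_{II})\le2(1+\theta)$ whenever $|I|\le2k$. The 2008 test then rejects every pattern with $9(1+\theta)\le|I|\le2k$, for every $\rho$, and no other choice of the $Y_i$ helps. In the same range, Theorem 11 finds and certifies the optimum in polynomial time.

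The $\ell_1$ relaxation of d'Aspremont et al. (2007) does not fill this gap. If $zz^T$ solves it and $\mathbf{Card}(z)\le k$, then either $z$ has $k$ coefficients of equal magnitude, or the $\ell_1$ constraint is slack and $z$ is a leading eigenvector of $\Sigma$ itself.

There is also evidence that the factor $k^2$ is needed by any efficient method. For $\theta\le1$, the optimal value of (2) detects the spike from $O(k\log n/\theta^2)$ samples (Berthet and Rigollet, 2013). Under the planted clique conjecture, polynomial time detection in the sparse regime needs $k^{2-o(1)}/\theta^2$ samples (Brennan and Bresler, 2019).

## 7. Conclusion

We have derived optimality conditions for sparse PCA that are sufficient on all inputs and necessary on spiked data. In the spiked covariance model, they give the exact solution of the constrained problem in polynomial time from order $k^2\log n$ samples, even when the true support cannot be identified.

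The results have three limits. We do not claim that our conditions contain the semidefinite test on arbitrary matrices, although the tests can be run side by side. The constant in the exponent of Theorem 11 is large, and we have not tested the algorithm numerically. Finally, Theorem 11 assumes Gaussian data with known isotropic noise, and extending it to other noise covariances remains open.

## Appendix A. Perturbation bounds

**Proof of Lemma 6.** Consider the interval of length $\epsilon/L$ that starts at $\pm\max\{|\xi_i|,\tau_0\}$, with the sign of $\xi_i$, and extends away from zero. Its probability under $\varphi_i$ is at most $\pi_i$. Each of its points $u$ satisfies $|u-\xi_i|\le\epsilon(b_i+1/L)\le4\epsilon$, so
$$\log\frac{\varphi_i(\xi_i)}{\varphi_i(u)}\le\frac{10\epsilon\,|u-\xi_i|}{2\sigma^2}\le5Lb_i+5.$$
Integrating over the interval gives (13).

Condition (G1) follows from Gaussian tail bounds and from (12) with $Q=4L$. Condition (G4) follows from Chernoff's bound.

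For (G2), integrating (13) gives $\mathbf E\big[e^{-6Lb_i}\mathbf 1\{|\xi_i-v_i|\le3\epsilon\}\big]\le C\pi_i$. By independence,
$$\mathbf E\Big[\mathbf 1\{\|\xi-v\|_\infty\le3\epsilon\}\sum_Ue^{-6Lb(U)}\Big]\le\prod_i(1+C\pi_i)\le e^{C(k+L)}.$$
Conditionally on $\xi$, apply (12) to each $U\cup S$ with $Q=C'(k+L)+6Lb(U)$ and $C'$ large. A union bound shows that the probability that (G1) holds and (G2) fails is at most $1/n$.

For (G3), let $j\notin S$. The column $a_j$ of $A$ is $\mathcal N(0,\mathbf I/m)$ and is independent of the columns in $S$. Given those columns, $(Mz^0)_j=a_j^TAz^0/\hat\theta$ is a centered Gaussian with variance $(1+\hat\theta\lambda(S))/(m\hat\theta^2)$. This is at most $\lambda(S)\sigma^2$, because $\lambda(S)\ge v^TMv=1$. A union bound over $j$ gives (G3).

Condition (G5) holds almost surely, because the original data matrix has a density. Indeed, take distinct patterns $J,J'$ of cardinality $k$ and $j\in J\setminus J'$, and fix all columns but $a_j$. The equality $\lambda(J)=\lambda(J')$ confines $a_j$ to an ellipsoid or a hyperplane. Likewise, for a given pattern, the score of an outside variable $j$ vanishes only when $a_j$ lies in a hyperplane. ∎

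**Proof of Lemma 7.** *Part 1.* We have $\zeta=(\xi-v)-(v^T\xi-1)v$, so $\|\zeta\|_\infty\le6\epsilon$ by (G1). The claim follows from (11), (G2), $b_i\le3$ and $k\epsilon^2\le4\eta$.

*Part 2.* Let $\Delta=z-v$. Since $|S|\le k$, we have $\beta\ge v^TMv=1$. Use $\zeta^Tv=0$, $Ev=0$ and $(v^Tz)^2\le v^Tz=1-\|\Delta\|^2/2$ in (11) to get
$$1\le\beta\le1-\|\Delta\|^2/2+C\sqrt\eta\,\|\Delta\|.$$
This bounds $\|\Delta\|$ and $\beta$. Every unit leading eigenvector of $M_{II}$ is thus close to $\pm v$, so the leading eigenvalue is simple.

*Part 3.* By (11),
$$\beta y=(v^Tz+\zeta^T\Delta)\,v+(v^Tz+c\,\zeta^T\Delta)\,\zeta+E\Delta.$$
Both coefficients are $1+O(\eta)$, and $\|(E\Delta)_U\|\le C\eta$. Hence $\|(y-v-\zeta)_U\|\le C\eta$. Since $M=(v+\zeta)(v+\zeta)^T-(1-c)\zeta\zeta^T+E$, the bound on $N-E$ follows. As $v+\zeta=\xi+O(\eta)v$ and $|v_i|\le|\xi_i|+3\epsilon$, the same formula gives
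$$|y_i-\xi_i|\le C\eta(|\xi_i|+\epsilon)+\epsilon e_i,\qquad e_i=|(E\Delta)_i|/\epsilon.\tag{18}$$

*Part 4.* Suppose $i\in I$ has $|y_i|<\tau$. Take $j\notin I$ with $|y_j|=\tau$, and let $D=\{i,j\}$. Lemma 1(a) for $J=I\triangle D$, together with $\lambda(J)\le\beta$, gives $\tau^2-y_i^2\le2\tau^2\|N_{DD}\|$. By (G1) and part 3, $\|N_{DD}\|\le C\eta$. This proves the first claim.

For the second, write $z=az^0+w$ with $w\perp z^0$. Since $\lambda(S)\ge1$, part 1 gives $(v^Tz^0)^2\ge1-C\sqrt\eta$, and then $w^TMw\le\|w\|^2/2$. Moreover $w^TMz^0=\sum_{j\in I\setminus S}w_j(Mz^0)_j$. By (G3) and $\lambda(S)\le\beta\le2$,
$$\lambda(S)\le z^TMz\le(1-\|w\|^2)\lambda(S)+C\epsilon\sqrt{|I\setminus S|}\,\|w\|+\|w\|^2/2.$$
Hence $\|z_{I\setminus S}\|\le\|w\|\le C\epsilon\sqrt{|I\setminus S|}$. If $I\ne S$, some $i\in I\setminus S$ has $|y_i|\le C\epsilon$, and the first claim gives $\tau\le C\epsilon$. If $I=S$, then $z=\pm z^0$ and (G3) applies directly.

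*Part 5.* We may assume $\tau_0>0$. By (G2), part 2 and the Cauchy–Schwarz inequality, for $|U|\le3k$,
$$e(U)\le C\sqrt{\eta|U|\,\big(k/L+1+b(I)+b(U)\big)}.\tag{19}$$
Let $a=\max\{0,\tau_0-\tau\}/\epsilon$. By (G4), there is a set $U$ of $k$ indices outside $I$ with $|\xi_i|\ge\tau_0$. For each of them, (18) and $|y_i|\le\tau$ give $a\le C\eta+e_i$. Summing over $U$, where $b(U)=0$, yields
$$ka\le Ct+C\sqrt{t\,(k/L+1+b(I))}.\tag{20}$$
For every $i$, (18) also gives
$$b_i\le a+\max\{0,\tau-|y_i|\}/\epsilon+C\eta+e_i.\tag{21}$$
By part 4, the second term is at most $Cx_i$ for all $i$, and at most $C\eta$ for $i\in I$. Summing (21) over $I$ and using (19) and (20), we find $b(I)\le Ct+C\sqrt{t(k/L+1+b(I))}$. Hence both $b(I)$ and $ka$ are at most $C(t+k/L)$. Summing (21) over $R$ now gives
$$b(R)\le C\big(t+|R|/L+x(R)\big)+C\sqrt{t\,\big(|R|/L+t+b(R)\big)},$$
which implies the claim. ∎
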